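# Multiresolution Functional BART: Exact Minimax Posterior Contraction for Function-on-Scalar Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional BART (FBART) regresses curves on scalar covariates through a sum of trees with spline-valued leaves. Cao, He and Zhang derived a contraction rate for it over Hölder maps with values in a Hölder space, and asked what the minimax rate is and whether FBART attains it. We answer both questions and construct a prior with a faster rate. On regular grids we find the minimax rate, up to constants, for every number of curves and of sampling points. We also find the exact worst-case rate of FBART, which is polynomially slower whenever these two numbers are polynomially related. We then introduce multiresolution FBART, in which the number of trees is random and each tree has its own basis dimension and scale. Its posterior attains the minimax rate adaptively, with no logarithmic loss. Away from one critical value of the smoothness, the upper bound requires no condition on the design. A constrained variant has the same rate under an arbitrary shape constraint, which need be neither strict nor convex.

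**Keywords:** BART, dominating mixed smoothness, function-on-scalar regression, minimax rate, posterior concentration, shape constraints.

## 1 Introduction

In function-on-scalar regression, each subject supplies a covariate vector and a curve measured with noise at finitely many points. The mean curve may depend nonlinearly on the covariates, and it is often known to be monotone, convex or unimodal. A good method has to pool information along each curve and across subjects while respecting this shape.

Bayesian additive regression trees (BART; Chipman et al., 2010) are well suited to the covariate side of the problem. For scalar responses they contract at near-minimax rates over Hölder classes (Linero and Yang, 2018; Ročková and van der Pas, 2020) and anisotropic Hölder classes (Jeong and Ročková, 2023). Cao, He and Zhang (2025), henceforth CHZ, obtained Functional BART (FBART) by placing a B-spline in each leaf. They consider regression maps that are $\beta$-Hölder from $[0,1]^p$ into $C^\alpha[0,1]$. With $N$ measurements, regular covariates and comparable numbers of measurements per curve, their main theorem gives the contraction rate

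$$
N^{-\kappa}\log^{1/2}N,\qquad \kappa=\frac{\alpha\beta}{\alpha(2\beta+p)+\beta}=\frac1{2+1/\alpha+p/\beta}.\tag{1}
$$

They obtain the same rate for strictly positive, strictly increasing or strictly convex curves, and leave optimality open. Treating the functional index as one more covariate and using anisotropic theory leads to the same exponent $\kappa$.

Our starting point is that the class of CHZ has mixed smoothness: fine details of the curves are small, and so is their variation with the covariates. Such details can be estimated on a coarse partition, and only coarse features need a fine one. FBART cannot exploit this, because all its trees share one basis dimension. We therefore propose *multiresolution FBART* (MFBART), which gives each tree its own dimension and scale, and a shape-constrained version, S-MFBART.

The theoretical contributions are as follows.

1. For MFBART, the sum $1/\alpha+p/\beta$ in (1) is replaced by $\max(1/\alpha,p/\beta)$, and the rate improves further under sufficiently dense or sparse sampling. Both design assumptions are removed. When $\alpha\ne\beta/p$ there is no logarithmic factor (Theorem 4.3).
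2. This rate is minimax on every regular grid, including its logarithmic factors at $\alpha=\beta/p$ (Theorem 4.4).
3. For FBART itself, (1) improves to $(\log N/N)^\kappa$ for every design. We determine its exact worst-case rate on grids, which shows that a change of prior is necessary (Theorem 4.6).
4. S-MFBART has the rate of MFBART under any shape constraint (Theorem 4.8). With polynomial leaves, the optimal rate extends to $\beta>1$ when $\alpha\neq\beta/p$ (Corollary 4.9).

For example, take $\alpha=\beta=1$, $p=2$ and a grid with as many curves as sampling points. The worst-case rate of FBART is then exactly $(\log N/N)^{1/5}$, while MFBART attains the minimax rate $N^{-1/4}$.

Two bodies of earlier work are close to ours. The first concerns mixed smoothness. The gain from hyperbolic-cross approximation is classical (Dũng et al., 2018), as are its consequences for wavelet and smoothing-spline estimators (Neumann, 2000; Lin, 2000). McCartan and Huang (2026) relate the infinite-tree limit of BART to the first-order mixed Sobolev space and prove optimal rates for ridge regression on that space. In contrast, we treat a posterior, unknown and unequal smoothness indices, and designs that may saturate in either direction. The use of random block scales to avoid logarithmic losses goes back to Gao and Zhou (2016).

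The second concerns constraints, which have been imposed by projecting the posterior (Lin and Dunson, 2014), by projecting the prior (Xu et al., 2024; Duan et al., 2026), and by penalizing the distance to the constraint set (Presman and Xu, 2023). S-MFBART combines the last two devices.

Sections 2 and 3 define the priors, Section 4 states the results, and Section 5 discusses their scope. All proofs are in the Supplementary Material that follows.

## 2 Methodology

### 2.1 Notation and model setup

We observe $n\ge2$ curves,

$$
Y_i(t_{ij})=\Xi_0(t_{ij};x_i)+\epsilon_{ij},\qquad i\in[n],\ j\in[m_i],
$$

where $[n]=\{1,\dots,n\}$, $\Xi(t;x)=\Xi(x)(t)$ and the errors are independent $\mathcal N(0,1)$. The covariates $x_i\in[0,1]^p$ and sampling points $t_{ij}\in[0,1]$ are fixed, and the points of each curve are distinct. Put $N=\sum_im_i$ and

$$
\|\Xi\|^2=\sum_{i,j}\Xi(t_{ij};x_i)^2,\qquad d_n(\Xi,\Xi')=N^{-1/2}\|\Xi-\Xi'\|.
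$$

Inner products and orthogonality of maps refer to their vectors of values at the design.

Let $1/M$ be the smallest gap between distinct points of the pooled set $\{t_{ij}\}$, with $M=1$ if that set is a singleton. Then $N\le2nM$. The design is *common* if all curves have the same sampling points. It is a *regular grid* if $n=n_1^p$, the $x_i$ enumerate $\{(l-\frac12)/n_1:l\in[n_1]\}^p$, and $t_{ij}=(j-\frac12)/m$ for $j\in[m]$. In that case $M=m$ and $N=nm$.

For $\alpha>0$, the norm $\|g\|_{C^\alpha}$ is the sum of $\max_{0\le l<\alpha}\|g^{(l)}\|_\infty$ and the Hölder seminorm of order $\alpha+1-\lceil\alpha\rceil$ of $g^{(\lceil\alpha\rceil-1)}$. For $\beta\in(0,1]$, set

$$
\|\Xi\|_{\alpha,\beta}=\sup_x\|\Xi(x)\|_{C^\alpha}+\sup_{x\ne x'}\frac{\|\Xi(x)-\Xi(x')\|_{C^\alpha}}{\|x-x'\|_2^\beta},\qquad \mathcal H(B)=\{\Xi:\|\Xi\|_{\alpha,\beta}\le B\}.
$$

The class $\mathcal{HC}^{\alpha,\beta}$ of CHZ is the union of these balls. Throughout,

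$$
b=\beta/p,\qquad \Lambda=1+\log(n\wedge M).
$$

Constants, including those in $\lesssim$ and $\asymp$, may depend on $\alpha,\beta,p,B$ and the hyperparameters, but not on the design. The posterior is denoted by $\Pi_n$.

### 2.2 Review of functional BART

Let $\phi_J$ be the vector of $J\ge q$ B-splines of fixed order $q$ with equally spaced knots. Consider a binary decision tree $T$ with leaves $A_1,\dots,A_L$ and coefficients $\mu_\ell\in\mathbb R^J$. Its *tree map* is $x\mapsto\sum_\ell\phi_J^\top\mu_\ell\,\mathbb I_{A_\ell}(x)$. Splits have the form $x(l)\le z$. The available cuts $z$ at a node are the observed values of $x(l)$ in that node, except the largest. A variable is available if it has an available cut, and a node with no available variable is a leaf.

The FBART prior in the main theorem of CHZ is a sum of a fixed number $K$ of tree maps with one shared $J$. Variables and cuts are chosen uniformly, and

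$$
\log\pi(J)\asymp-J\log^{r_0}(J\vee2),\qquad p_{\rm split}(d)\asymp\gamma^{J\log N+d},\qquad \mu_{k\ell}\sim\mathcal N(0,I_J/K),\tag{2}
$$

where $d$ is the depth of the node, $r_0\ge0$ and $\gamma\in(0,\frac12)$.

### 2.3 Multiresolution functional BART

A *forest* is a map

$$
W(x)=\sum_{k=1}^K\sum_{\ell=1}^{L_k}\phi_{J_k}^\top\mu_{k\ell}\,\mathbb I_{A_{k\ell}}(x),
$$

in which the $J_k$ may differ. Its *structure* is $h=(K,(T_k,J_k)_{k\le K})$. The $k$th tree has a coefficient vector $\mu_k$ of length $D_k=L_kJ_k$, and we put $D_h=\sum_kD_k$.

The *midrange cut* of an available variable is its largest observed value in the node that does not exceed the average of its smallest and largest observed values there. The *midrange tree* $T^{(j)}$ splits every node that can be split, down to depth $j$, at the midrange cut of the first variable of widest range. The fully grown tree $T^{(\infty)}$ separates all distinct covariate vectors. This is essentially the fair split tree of Callahan and Kosaraju (1995).

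### 2.4 Prior specification and posterior inference

Fix $\gamma\in(0,\frac18]$. The MFBART prior $\pi$ draws $K$ with $\pi(K=l)=2^{-l}$, $l\ge1$, and then generates the $K$ trees independently.

1. Draw $J_k$ with $\pi(J_k=q-1+l)=2^{-l}$, $l\geq1$.
2. Split each node that has an available variable with probability $\gamma^{J_k}$, choosing the variable uniformly. Rank the available cuts by distance from the midrange cut, with ties going to the left, and choose the $u$th with probability proportional to $u^{-2}$.
3. Draw $\tau_k$ from the standard half-Cauchy law, and then $\mu_k\sim\mathcal N(0,\tau_k^2I_{D_k})$.

The regression map is $\Xi=W$. The prior involves none of $\alpha$, $\beta$, $B$ or $N$, and it supports every tree that FBART supports. Given $(J_k,\tau_k)$ and the other trees, the leaves remain conjugate. The backfitting formulas in Lemma 2.1 of CHZ therefore apply to one tree at a time.

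## 3 Shape-Constrained MFBART (S-MFBART)

Let $\mathcal F$ be any nonempty set of curves, such as the increasing, convex or unimodal ones, and let $\mathcal S$ be the set of maps with values in $\mathcal F$. Choose a measurable rule $\Gamma$ with

$$
\Gamma W\in\mathcal S,\qquad \|\Gamma W-W\|\le\inf_{\Xi\in\mathcal S}\|\Xi-W\|+1.\tag{3}
$$

Such a rule always exists: take a sequence in $\mathcal S$ that is dense for $\|\cdot\|$, and select its first member satisfying the inequality. For monotonicity, one may instead use isotonic regression at each distinct covariate value.

The S-MFBART prior is defined by

$$
\Xi=\Gamma W,\qquad \pi^{\mathcal S}(dW)\propto\exp\{-\tfrac12\|\Gamma W-W\|^2\}\,\pi(dW).
$$

Every prior and posterior draw satisfies the constraint at every $x$. The projection supplies prior mass near maps on the boundary of $\mathcal S$. The penalty keeps the projected map close to a low-dimensional linear space.

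## 4 Posterior Concentration Results

The target rate is

$$
\rho_n=\begin{cases}
\min\{N^{-b/(2b+1)},\ (n^{\alpha-b}N^{-\alpha})^{1/(2\alpha+1)}\},&\alpha>b,\\[2pt]
\min\{N^{-\alpha/(2\alpha+1)},\ (M^{b-\alpha}N^{-b})^{1/(2b+1)}\},&\alpha<b,\\[2pt]
N^{-\alpha/(2\alpha+1)}\Lambda^{1/2},&\alpha=b<1,\\[2pt]
(\Lambda/N)^{1/3},&\alpha=b=1.
\end{cases}\tag{4}
$$

As in CHZ, statements about spline priors assume $\alpha\le q$. We begin with a decomposition of the true map in which the two smoothness factors multiply.

**Lemma 4.1.** *Let $\Xi_0\in\mathcal H(B)$ and $\mathcal B=\{(j,k)\in\mathbb Z_{\ge0}^2:2^j\le n,\ 2^k\le M\}$. For every design there are tree maps $\Xi_{jk}$, $(j,k)\in\mathcal B$, such that:*

*(i) $\sum_{\mathcal B}\Xi_{jk}=\Xi_0$ at the design;*

*(ii) $\Xi_{jk}$ uses a midrange tree and has $O(2^{j+k})$ coefficients, each of size $O(2^{-jb-k\alpha})$;*

*(iii) for a common design, $\Xi_{jk}$ and $\Xi_{j'k'}$ are orthogonal whenever $j\ne j'$.*

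The next lemma turns any approximating forest into a contraction rate.

**Lemma 4.2.** *For an arbitrary map $\Xi_0$ and a forest $W^*$ with structure $h$ and coefficients $\mu_k^*$, let*

$$
R^2=\|W^*-\Xi_0\|^2+\log\frac1{\pi(h)}+K\log N+\sum_{k=1}^KD_k\log\Big(2+\frac{N\|\mu_k^*\|_2^2}{D_k^2}\Big).
$$

*Under MFBART, $\mathbb E_{\Xi_0}\Pi_n(\|\Xi-\Xi_0\|>Cr\mid Y)\le Ce^{-r^2}$ for every design and all $r\ge R$, with $C=C(p,q,\gamma)$. The same holds under S-MFBART if $\Xi_0\in\mathcal S$.*

These lemmas are proved in Sections S.2 and S.1, respectively. They lead to our main result.

**Theorem 4.3.** *Assume one of the following:*

*(a) $\alpha\ne b$, with an arbitrary design;*

*(b) $\alpha=b<1$, with a common design;*

*(c) $\alpha=b=1$ and $q\ge2$, with a regular grid.*

*Then the MFBART posterior satisfies*

$$
\sup_{\Xi_0\in\mathcal H(B)}\mathbb E_{\Xi_0}\Pi_n\big(d_n(\Xi,\Xi_0)>C\rho_n\mid Y\big)\le Ce^{-N\rho_n^2},\tag{5}
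$$

*and $N\rho_n^2\ge N^c$ for some $c>0$. In all remaining cases with $\alpha=b$, (5) holds with $N^{-\alpha/(2\alpha+1)}\Lambda$ in place of $\rho_n$.*

See Section S.3 for the proof. In every case the rate is polynomially faster than (1). The next theorem shows that $\rho_n$ cannot be improved.

**Theorem 4.4.** *For all $\alpha>0$, $\beta\in(0,1]$, $p\ge1$ and $B>0$, there is $c>0$ such that on every regular grid*

$$
\inf_{\widehat\Xi}\sup_{\Xi_0\in\mathcal H(B)}\mathbb P_{\Xi_0}\big(d_n(\widehat\Xi,\Xi_0)\ge c\rho_n\big)\ge\tfrac18 .
$$

See Section S.4 for the proof.

**Remark 4.5.** The center of a nearly smallest ball of posterior mass above $1/2$ converges as fast as the posterior does (Ghosal et al., 2000). Hence $\rho_n$ is the minimax rate on grids, and no posterior contracts faster uniformly over $\mathcal H(B)$. The rate changes form at $m\asymp n^{2\beta/p}$ when $\alpha>b$, and at $m\asymp n^{1/(2\alpha)}$ when $\alpha<b$.

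We now return to FBART. Define

$$
\tilde\rho_n=\min\Big\{\Big(\frac{\log N}N\Big)^{\kappa},\ \Big(\frac{n\log N}N\Big)^{\alpha/(2\alpha+1)},\ \Big(\frac{M\log N}N\Big)^{b/(2b+1)}\Big\}.
$$

**Theorem 4.6.** *Consider the FBART prior (2), and let $n$ be sufficiently large.*

*(i) For every design, (5) holds with $(\log N/N)^\kappa$ in place of $\rho_n$. If $n\ge(\log N)^{r_0-1}$, it also holds with $\tilde\rho_n$.*

*(ii) On a regular grid with $n\ge(\log N)^{r_0-1}$, there is $\Xi_0\in\mathcal H(B)$, depending on the grid, such that*

$$
\mathbb E_{\Xi_0}\Pi_n\big(d_n(\Xi,\Xi_0)\le c\tilde\rho_n\mid Y\big)\le Ce^{-N\tilde\rho_n^2}.
$$

See Section S.5 for the proof. The side condition is automatic for geometric and Poisson priors on $J$, for which $r_0\le1$.

**Remark 4.7.** Suppose $\alpha\ge b$. The three terms of $\tilde\rho_n$ exceed $\rho_n/\Lambda^{1/2}$ by at least the factors $N^{b/(2b+1)-\kappa}$, $n^{b/(2\alpha+1)}$ and $M^{b/(2b+1)}$, respectively. The case $\alpha<b$ is symmetric. Thus $\tilde\rho_n/\rho_n\gtrsim(n\wedge M)^c$ for some $c>0$. In particular, FBART misses the minimax rate by a power of $N$ whenever $m\asymp n^a$ with $a>0$.

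Shape constraints can be added without any loss in rate.

**Theorem 4.8.** *For every constraint set $\mathcal S$ and rule (3), Theorem 4.3 holds for S-MFBART with $\mathcal H(B)\cap\mathcal S$ in place of $\mathcal H(B)$. The constants do not depend on $\mathcal S$. Theorem 4.4 holds on $\mathcal H(B)\cap\mathcal S$ for nonnegative curves, for increasing curves if $\alpha\ge1$, and for convex curves if $\alpha\ge2$.*

Finally, let $\beta>1$ and $\underline\beta=\lceil\beta\rceil-1$. Define $\|\Xi\|_{\alpha,\beta}=\sum_{|\nu|\le\underline\beta}\|\partial_x^\nu\Xi\|_{\alpha,\beta-\underline\beta}$, with derivatives taken in $C^\alpha$. We use polynomial leaves, in the spirit of Prado et al. (2021). In a leaf $A$, let $x_A$ be the first design point and $r_A$ the diameter of the design points. Fix an integer $q'\ge\beta$ and give the leaf the basis $\{(x-x_A)/r_A\}^\nu\phi_J(t)$, $|\nu|<q'$, keeping only $\nu=0$ if $r_A=0$. The coefficients are again independent $\mathcal N(0,\tau_k^2)$.

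**Corollary 4.9.** *With these leaves, Theorems 4.3, 4.4 and 4.8 hold for all $1<\beta\le q'$ with $\alpha\ne\beta/p$.*

Both results are proved in Section S.6.

## 5 Discussion

The exponent in (1) is a property of the FBART prior rather than of the regression problem. A shared basis dimension charges every leaf for the finest resolution needed anywhere. This is costly even for additive maps, which are the ones used to prove Theorem 4.6(ii). Tree-specific dimensions and scales remove this cost.

As in CHZ, the loss is empirical and the errors are independent with known variance. Our lower bounds are worst-case statements on regular grids, and special designs may allow faster rates. At $\alpha=b$, the upper bound for general designs exceeds (4) by a power of $\Lambda$, and we do not know whether this is necessary. We have not studied the mixing of samplers for the new priors.

## Supplementary Material

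### S.1 General tools and proof of Lemma 4.2

Write $\chi_h=D_h+\log\{1/\pi(h)\}$. The first lemma adapts the testing method of Ghosal et al. (2000).

**Lemma S.1.** *Let $\pi$ be a prior on forests. Attach measurably to each $W$ a map $\Xi$ with $\delta:=\|\Xi-W\|\le\|W-\Xi_0\|+1$. Form the posterior from the likelihood of $\Xi$ and the prior proportional to $e^{-\delta^2/2}\pi$. Suppose that $r\ge1$, $\eta>0$ and*

$$
\mathbb E_\pi e^{\eta\chi_h}\le C_0,\qquad \pi(\|W-\Xi_0\|\le r)\ge e^{-r^2}.\tag{S.1}
$$

*Then, for some $C=C(\eta)$,*

$$
\mathbb E_{\Xi_0}\Pi_n(\|\Xi-\Xi_0\|>Cr\ \text{ or }\ \chi_h>Cr^2\mid Y)\le(C_0+4)e^{-r^2}.
$$

*Proof.* The likelihood ratio is $\mathcal L=\exp\{\langle\epsilon,\Xi-\Xi_0\rangle-\|\Xi-\Xi_0\|^2/2\}$. On $\{\|W-\Xi_0\|\le r\}$ we have $\delta\le2r$ and $\|\Xi-\Xi_0\|\le3r$. Jensen's inequality on this set gives

$$
\int\mathcal Le^{-\delta^2/2}d\pi\ge\exp\{-\tfrac{15}2r^2+\langle\epsilon,g\rangle\}
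$$

for a fixed $g$ with $\|g\|\le3r$. Hence the posterior denominator is at least $e^{-12r^2}$, except with probability at most $e^{-r^2}$.

Put $C_1=13/\eta$. By Markov's inequality and $\mathbb E_{\Xi_0}\mathcal L=1$, the set $\{\chi_h>C_1r^2\}\cup\{\delta>6r\}$ contributes at most $C_0e^{-13r^2}+e^{-18r^2}$ to the expected numerator.

At most $e^{C_1r^2}$ structures have $\chi_h\le C_1r^2$. For each, let $P_h$ project onto the span of $\Xi_0$ and the forests with structure $h$. Its rank is at most $(C_1+1)r^2$. Let $G$ be the event that $\|P_h(Y-\Xi_0)\|\le C_2r$ for all these $h$, where $C_2=3(C_1+1)^{1/2}$. Gaussian concentration and a union bound give $\mathbb P_{\Xi_0}(G^c)\le e^{-r^2}$.

Now suppose that $\chi_h\le C_1r^2$, $\delta\le6r$ and $\|\Xi-\Xi_0\|>(C_2+12)r$. Since $W-\Xi_0$ lies in the range of $P_h$, we have $\|P_h(\Xi-\Xi_0)\|>(C_2+6)r$. Under $\mathbb P_\Xi$, the event $G$ therefore forces the noise component along $P_h(\Xi-\Xi_0)$ to be below $-6r$. Thus $\mathbb E_{\Xi_0}(\mathcal L\,\mathbb I_G)=\mathbb P_\Xi(G)\le e^{-18r^2}$.

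With $C=C_1\vee(C_2+12)$, the expected posterior mass is at most $2e^{-r^2}+e^{12r^2}(C_0e^{-13r^2}+2e^{-18r^2})$. ∎

**Lemma S.2.** *The first condition in (S.1) holds, with $\eta$ and $C_0$ independent of the design, for MFBART and, when $N$ is large, for FBART.*

*Proof.* Let $\bar p_J$ bound the splitting probability given $J$. Let $G_\eta$ bound $\sum_{\rm rules}\pi(\text{rule})^{1-\eta}$ at every node. There are at most $4^S$ binary tree shapes with $S$ splits, so

$$
\sum_T\pi(T\mid J)^{1-\eta}e^{\eta LJ}\le e^{\eta J}\sum_{S\ge0}\big(4G_\eta\bar p_J^{1-\eta}e^{\eta J}\big)^S.
$$

For MFBART, $\bar p_J\le8^{-J}$ and $G_\eta\le p^\eta\sum_uu^{-2(1-\eta)}$, which tends to $\pi^2/6$ as $\eta\to0$. For FBART, $\bar p_J\lesssim N^{-J\log(1/\gamma)}$ and $G_\eta\le(pN)^\eta$. In both cases the ratio of the series is at most $0.9$ for all $J$, provided $\eta$ is small and, for FBART, $N$ is large. The sum is then at most $10e^{\eta J}$.

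For FBART this gives $\mathbb E_\pi e^{\eta\chi_h}\le\sum_J\pi(J)^{1-\eta}(10e^{\eta J})^K$, which is bounded for small $\eta$.

For MFBART, the contribution of one pair $(T_k,J_k)$ to $\chi_h$ likewise has a bounded exponential moment. By Jensen's inequality, decreasing $\eta$ makes this moment at most $3/2$. Then $\mathbb E_\pi e^{\eta\chi_h}\le\sum_K2^{-(1-\eta)K}(3/2)^K$, which is finite for small $\eta$. ∎

We also need a small-ball bound. Fix a forest $W^*$ with structure $h$, and put

$$
v_k^2=D_k/N,\qquad s_k^2=v_k^2+\|\mu_k^*\|_2^2/D_k,\qquad U=\{\|W-\Xi_0\|^2\le2\|W^*-\Xi_0\|^2+2D_h\}.
$$

Let $Q=\bigotimes_k\mathcal N(\mu_k^*,v_k^2I)$ and $P=\bigotimes_k\mathcal N(0,\tau_k^2I)$. The squared B-splines sum to at most one, so $\mathbb E_Q\|W-\Xi_0\|^2\le\|W^*-\Xi_0\|^2+D_h$, and hence $Q(U)\ge1/2$. Data processing gives ${\rm KL}(Q\,\|\,P)\ge Q(U)\log\{1/P(U)\}-\log2$. Consequently,

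$$
\log\frac1{\pi(U\mid h,\tau)}\le2\log2+\sum_kD_k\Big(\frac{s_k^2}{\tau_k^2}-1+\log\frac{\tau_k^2}{v_k^2}\Big).\tag{S.2}
$$

*Proof of Lemma 4.2.* If $s_k\le\tau_k\le\sqrt2s_k$, the $k$th summand in (S.2) is at most

$$
D_k\log(2s_k^2/v_k^2)=D_k\log(2+2N\|\mu_k^*\|_2^2/D_k^2).
$$

This interval has half-Cauchy probability $\gtrsim s_k\wedge s_k^{-1}$, and $|\log s_k|\le\log N+\log D_k+\log(s_k/v_k)$. Hence $\log\{1/\pi(U)\}\lesssim R^2$. The radius of $U$ is also $O(R)$, so (S.1) holds at a fixed multiple of any $r\ge R$. Apply Lemma S.1 with $\Xi=W$ for MFBART. For S-MFBART take $\Xi=\Gamma W$, for which the condition on $\delta$ follows from (3) and $\Xi_0\in\mathcal S$. ∎

### S.2 Proof of Lemma 4.1

We use the following facts about splines with equally spaced knots (DeVore and Lorentz, 1993, Chapters 5 and 7).

- **(F1)** The B-splines are nonnegative and sum to one. Each is supported on at most $q$ consecutive knot intervals.
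- **(F2)** $\|\mu\|_\infty\lesssim\|\phi_J^\top\mu\|_\infty$ and $\|\mu\|_2^2\lesssim J\|\phi_J^\top\mu\|_{L_2}^2$.
- **(F3)** There is a linear operator $Q_k$ into the splines with $2^k$ knot intervals such that $\|g-Q_kg\|_{L_s}\lesssim\omega_q(g,2^{-k})_s$ for $s=2,\infty$, where $\omega_q$ is the $q$th modulus of smoothness. In particular, $\|g-Q_kg\|_\infty\lesssim2^{-k\alpha}\|g\|_{C^\alpha}$.

*The functional index.* Let $\bar k=\lfloor\log_2M\rfloor$ and $k_0=\lceil\log_2(2q)\rceil$. With $2^{\bar k+k_0}$ knot intervals, each B-spline support has length below $1/M$, so it contains at most one pooled sampling point. Define the spline $\mathsf Ig$ by giving a B-spline the coefficient $g(t)$ if its support contains the sampling point $t$, and zero otherwise. By (F1), $\mathsf Ig$ interpolates $g$ at the sampling points, and $\|\mathsf Ig\|_\infty\le\|g\|_\infty$.

Set $Q'_{-1}=0$, $Q'_k=Q_k$ for $0\le k<\bar k$, and $Q'_{\bar k}g=Q_{\bar k}g+\mathsf I(g-Q_{\bar k}g)$. Put $U_k=Q_k'-Q'_{k-1}$. The spline spaces are nested, so $U_kg$ lies in one of dimension $\asymp2^k$. By (F2) and (F3), its coefficients are $O(2^{-k\alpha}\|g\|_{C^\alpha})$. Moreover, $\sum_{k\le\bar k}U_kg=g$ at all sampling points.

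*The covariates.* A midrange split at least halves the widest range and increases no other. If all ranges in a node are at most $r$, they are therefore all at most $r/2$ after $p$ further splits. So the design points in a leaf of $T^{(j)}$ have diameter at most

$$
\sqrt p\,2^{-\lfloor j/p\rfloor}.\tag{S.3}
$$

Let $\bar j=\lfloor\log_2n\rfloor$. For $0\le j<\bar j$, let $E_j$ average over the subjects in each leaf of $T^{(j)}$. Let $E_{\bar j}$ do the same for $T^{(\infty)}$. The tree used at level $j$ has at most $2^{j+1}$ leaves.

Put $E_{-1}=0$ and $\Delta_j=E_j-E_{j-1}$. By (S.3), $\|\Delta_j\Xi_0(x)\|_{C^\alpha}\lesssim2^{-jb}$. Also $\sum_{j\le\bar j}\Delta_j\Xi_0(x_i)=\Xi_0(x_i)$.

The maps $\Xi_{jk}=U_k\Delta_j\Xi_0=\Delta_jU_k\Xi_0$ thus satisfy (i) and (ii). For (iii), note that the $E_j$ are nested orthogonal projections of $\mathbb R^n$, so the $\Delta_j$ have orthogonal ranges. Apply this at each common sampling point. ∎

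### S.3 Proof of Theorem 4.3

Define $L_*,J_*\ge1$ by $L_*^{2b+1}J_*^{2\alpha+1}=N$ together with

$$
L_*=n\wedge N^{1/(2b+1)}\ \text{ if }\alpha\ge b,\qquad J_*=M\wedge N^{1/(2\alpha+1)}\ \text{ if }\alpha<b.
$$

Put $\rho_*=L_*^{-b}J_*^{-\alpha}=(L_*J_*/N)^{1/2}$. Then $\rho_*=\rho_n$ if $\alpha\ne b$, and $\rho_*=N^{-\alpha/(2\alpha+1)}$ if $\alpha=b$. In all cases,

$$
N\rho_n^2\ge L_*J_*\ge N^{1/\{2(\alpha\vee b)+1\}}.
$$

We apply Lemma 4.2 to $W^*=\sum_{\mathcal A}\Xi_{jk}$, for a set $\mathcal A\subset\mathcal B$ of size $O(\log^2N)$. The term $K\log N$ is then $O(N\rho_*^2)$. Each midrange rule has prior probability at least $1/(2p)$, so $\log\{1/\pi(h)\}\lesssim D_h$. It remains to bound the bias $d_n(W^*,\Xi_0)$ and

$$
V=\sum_{\mathcal A}D_{jk}\log(2+N\|\mu_{jk}\|_2^2/D_{jk}^2),
$$

where $\mu_{jk}\in\mathbb R^{D_{jk}}$ is the coefficient vector of $\Xi_{jk}$.

Write $a_{jk}=2^{-jb-k\alpha}$ and $\sigma_{jk}=(2^{j+k}/N)^{1/2}$. In the first two cases below, take $\mathcal A=\{(j,k)\in\mathcal B:a_{jk}\ge\sigma_{jk}\}$. Since $D\mapsto D\log(2+z/D)$ is increasing for $z\ge0$, Lemma 4.1 gives

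$$
d_n(W^*,\Xi_0)\lesssim\sum_{\mathcal B\setminus\mathcal A}a_{jk},\qquad V\lesssim N\sum_{\mathcal A}\sigma_{jk}^2\log(2+a_{jk}^2/\sigma_{jk}^2).\tag{S.4}
$$

With $u=j-\log_2L_*$ and $v=k-\log_2J_*$, we have $a_{jk}=\rho_*2^{-bu-\alpha v}$ and $\sigma_{jk}=\rho_*2^{(u+v)/2}$.

*Case $\alpha\ne b$.* Suppose $\alpha>b$; the other case is symmetric. Either $L_*=n$ or $J_*=1$, so $\mathcal B$ lies in the half-plane $u\le0$ or in the half-plane $v\ge0$. Let

$$
\Psi(u,v)=\min\{(u+v)/2,\,-bu-\alpha v\}.
$$

If $\Psi\ge0$, then $(\alpha-b)v\le-b(u+v)\le0$, so $v\le0$ and $-v\le u\le-\alpha v/b$. In either half-plane this forces $u=v=0$. By homogeneity and compactness, $\Psi\le-c(|u|+|v|)$ there. Therefore, on $\mathcal B$,

$$
a_{jk}\wedge\sigma_{jk}\le\rho_*2^{-c(|u|+|v|)},\qquad \log(2+a_{jk}^2/\sigma_{jk}^2)\lesssim1+|u|+|v|.
$$

By (S.4), the bias is $O(\rho_*)$ and $V\lesssim N\rho_*^2$. This proves (a).

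*Case $\alpha=b$.* The last display now holds with $|u+v|$ in place of $|u|+|v|$. Each diagonal $j+k=\text{const}$ of $\mathcal B$ has $O(\Lambda)$ points. Thus $V\lesssim N\rho_*^2\Lambda$ and the bias is $O(\rho_*\Lambda)$, which proves the assertion for general designs.

For a common design, Lemma 4.1(iii) and Cauchy–Schwarz improve the bias bound to

$$
d_n^2(W^*,\Xi_0)\lesssim\rho_*^2\sum_j\Big(\sum_{k:(j,k)\in\mathcal B}2^{-c|u+v|}\Big)^2\lesssim\rho_*^2\sum_{\mathcal B}2^{-c|u+v|}\lesssim\rho_*^2\Lambda.
$$

This proves (b).

*Case $\alpha=\beta=p=1$ on a grid, with $q\ge2$.* The identity $B^1_{2,2}=W_2^1$ (Triebel, 1983) gives $\sum_k4^k\omega_q(g,2^{-k})_2^2\lesssim\|g\|_{C^1}^2$. Using (F3), and the supremum-norm bound for $k\in\{0,\bar k\}$, we obtain

$$
\sum_{k\le\bar k}4^k\|U_kg\|_{L_2}^2\lesssim\|g\|_{C^1}^2.
$$

Order the covariates, and put $g_i=n\{\Xi_0(x_{i+1})-\Xi_0(x_i)\}$ for $i<n$ and $g_n=0$. Since $\|g_i\|_{C^1}\le B$, the numbers

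$$
c_k^2=4^k\Big\{\|U_k\Xi_0(x_1)\|_{L_2}^2+\frac1n\sum_i\|U_kg_i\|_{L_2}^2\Big\}
$$

satisfy $\sum_kc_k^2\lesssim1$.

For $j<\bar j$, each leaf of $T^{(j)}$ holds $\lfloor n2^{-j}\rfloor$ or $\lceil n2^{-j}\rceil$ consecutive points. Hence $D_{jk}\asymp2^{j+k}$, and a leaf $A$ at level $j-1$ contains at most four leaves at level $j$. On each of them, telescoping and Cauchy–Schwarz give

$$
\|\Xi_{jk}(x)\|_{L_2}^2\lesssim2^{-j}n^{-1}\sum_{x_i\in A}\|U_kg_i\|_{L_2}^2.
$$

For $j=0$, telescoping gives $\|\Xi_{0k}(x)\|_{L_2}\lesssim2^{-k}c_k$. Sum over leaves and use (F2). Each basis function is nonzero at $O(N2^{-j-k})$ design points, so with (F1) we get

$$
\|\mu_{jk}\|_2^2\lesssim2^{-j-k}c_k^2,\qquad d_n(\Xi_{jk},0)\lesssim2^{-j-k}c_k.
$$

Choose an integer $s\ge0$ with $2^s\asymp(N/\Lambda)^{1/3}$, and take $\mathcal A=\{(j,k)\in\mathcal B:j+k\le s\}$. By orthogonality and Cauchy–Schwarz,

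$$
d_n^2(W^*,\Xi_0)\lesssim\sum_j\Big(\sum_{k>s-j}2^{-j-k}c_k\Big)^2\le2^{-s}\sum_kc_k^2\sum_{j>s-k}2^{-j-k}\lesssim4^{-s}\asymp\rho_n^2.
$$

Finally, $N\|\mu_{jk}\|_2^2/D_{jk}^2\lesssim8^{s-j-k}\Lambda c_k^2$, so

$$
V\lesssim\sum_{\mathcal A}2^{j+k}(1+s-j-k+\Lambda c_k^2)\lesssim\Lambda2^s\asymp N\rho_n^2.
$$

This proves (c). ∎

### S.4 Proof of Theorem 4.4

We use a version of Assouad's method that allows a small perturbation.

**Lemma S.3.** *Let $(f_\lambda)_{\lambda\in I}$ be orthogonal maps with $\|f_\lambda\|\ge\varsigma$. Let $\Xi_\omega$, $\omega\in\{\pm1\}^I$, satisfy $\|\Xi_\omega-\sum_\lambda\omega_\lambda f_\lambda\|\le\varsigma|I|^{1/2}/4$. Suppose that changing one sign moves $\Xi_\omega$ by at most $1$ in $\|\cdot\|$. Then every estimator satisfies*

$$
\max_\omega\mathbb P_{\Xi_\omega}\big(\|\widehat\Xi-\Xi_\omega\|\ge\varsigma|I|^{1/2}/12\big)\ge1/8.
$$

*Proof.* Estimate $\omega_\lambda$ by the sign of $\langle\widehat\Xi,f_\lambda\rangle$, and let $H$ count the errors. Neighboring laws are within $1/2$ in total variation, so $\mathbb EH\ge|I|/4$ for uniform $\omega$. Since $H\le|I|$, we get $\mathbb P(H\ge|I|/9)\ge1/4-1/9>1/8$. Bessel's inequality gives $\|\widehat\Xi-\sum_\lambda\omega_\lambda f_\lambda\|^2\ge\varsigma^2H$. The triangle inequality finishes the proof. ∎

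It suffices to find such a family in $\mathcal H(B)$ with $\varsigma\gtrsim1$ and $|I|\gtrsim N\rho_n^2$. Below, $a\in(0,1)$ is a small constant on which implicit constants do not depend. Boxes are laid out from the origin, and incomplete boxes are discarded.

*One scale.* On a grid, $L_*\le n$ and $J_*\le m$. Use boxes with $\lceil n_1L_*^{-1/p}\rceil$ grid points in each covariate direction and $\lceil m/J_*\rceil$ in the $t$ direction. There are $\asymp L_*J_*=N\rho_*^2$ boxes, each with $\asymp\rho_*^{-2}$ points.

Let $0\le\psi\le1$ be smooth, supported in $(0,1)$ and equal to one on $[\frac14,\frac34]$. Let $f_\lambda$ be $a\rho_*$ times the tensor product of copies of $\psi$ rescaled to box $\lambda$. In each direction at least a third of the points have $\psi=1$, so $\|f_\lambda\|\asymp a$. The supports are disjoint, so $\Xi_\omega=\sum_\lambda\omega_\lambda f_\lambda$ satisfies

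$$
\|\Xi_\omega\|_{\alpha,\beta}\lesssim a\rho_*L_*^bJ_*^\alpha=a.
$$

Lemma S.3 gives the lower bound $c\rho_*$. This settles the case $\alpha\ne b$, and also the case where $n\wedge m$ is bounded.

*Several scales.* Now let $\alpha=b$ and let $n\wedge m$ be large. Choose $P=8^s$, with $s$ an integer, such that

$$
P\asymp N^{2\alpha/(2\alpha+1)}\ \text{ if }\alpha<1,\qquad P\asymp N^{2/3}\Lambda^{1/3}\ \text{ if }\alpha=1.
$$

Call an integer $i$ a *layer* if $1\le i\le\log_8n_1$ and $1\le s-pi\le\log_8m$. These conditions confine the product $p\cdot i$ to an interval of length

$$
\min\{\log_8n-p,\ \log_8m-1,\ s-1-p,\ \log_8N-s\},
$$

so the number of layers is $\ell\asymp\Lambda$. Layer $i$ consists of boxes with covariate sides $\xi_i=8^i/n_1$ and $t$-side $\upsilon_i=8^{s-pi}/m$. Each box holds $P$ points, and $\xi_i^p\upsilon_i=P/N$. The set $I$ of all boxes has $|I|\asymp\ell N/P\asymp N\rho_n^2$.

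Let $\zeta(0)=0$, and let $\zeta'$ take the values $1,-1,-1,1,-1,1,1,-1$ on the successive eighths of $[0,1]$. Extend $\zeta$ by zero. It is continuous and symmetric about $1/2$. On any midpoint grid whose size is a multiple of $8$, it has mean zero and mean square at least $1/256$. By symmetry, it is orthogonal on that grid to all affine functions.

Let $Z_\lambda$ be the tensor product of copies of $\zeta$ rescaled to box $\lambda$. Then $\|Z_\lambda\|^2\asymp P$. The $Z_\lambda$ are orthogonal. Within a layer they involve disjoint sets of design points, and across layers the coarser $t$-factor is affine on the support of the finer one.

*Case $\alpha=b<1$.* Put $f_\lambda=a(P/N)^\alpha Z_\lambda$ and $\Xi_\omega=\sum_\lambda\omega_\lambda f_\lambda$. Then $\|f_\lambda\|\asymp a$. Consider the mixed difference

$$
\Xi_\omega(t;x)-\Xi_\omega(t';x)-\Xi_\omega(t;x')+\Xi_\omega(t';x'),
$$

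and write $u=\|x-x'\|_2$ and $v=|t-t'|$. At most four boxes of each layer contribute. Since $(P/N)^\alpha=\xi_i^\beta\upsilon_i^\alpha$, layer $i$ contributes at most a constant times

$$
a\,\xi_i^\beta\upsilon_i^\alpha(1\wedge u/\xi_i)(1\wedge v/\upsilon_i)\le a\,u^\beta v^\alpha\min\{(v/\upsilon_i)^{1-\alpha},(v/\upsilon_i)^{-\alpha}\}.
$$

The sum over $i$ is $O(au^\beta v^\alpha)$. As $\Xi_\omega$ vanishes at $x=0$ and at $t=0$, it follows that $\|\Xi_\omega\|_{\alpha,\beta}\lesssim a$. Lemma S.3 applies.

*Case $\alpha=\beta=p=1$.* The preceding sum is no longer bounded. We use instead a complex Riesz product, a device from discrepancy theory (Halász, 1981); see also Temlyakov (1995) for Riesz products in entropy bounds.

Let $H_\lambda$ be the $\pm1$-valued copy of $\zeta'\otimes\zeta'$ on box $\lambda$, extended by zero. Set

$$
z_i=\sqrt{-1}\,a\ell^{-1/2}\sum_{\lambda\text{ in layer }i}\omega_\lambda H_\lambda,\qquad \Xi_\omega(t;x)=a\int_0^x\!\!\int_0^t{\rm Im}\prod_i(1+z_i).
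$$

Every subproduct has modulus at most $(1+a^2/\ell)^{\ell/2}<2$. Hence $\|\Xi_\omega\|_{1,1}\lesssim a$.

We use the following cancellation property. Take a product of functions $H_\lambda$ from distinct layers, the smallest being $i$ and the largest $i'$. For fixed $t$, it has zero integral over each $x$-interval of layer $i$, because all the other factors are constant there. Likewise, for fixed $x$, it has zero integral over each $t$-interval of layer $i'$.

Grouping terms by their smallest and largest layers gives

$$
\prod_i(1+z_i)=1+\sum_iz_i+\sum_{i<i'}z_iz_{i'}\prod_{i<i''<i'}(1+z_{i''}).
$$

The linear terms contribute $\sum_\lambda\omega_\lambda f_\lambda$ to $\Xi_\omega$, where $f_\lambda=a^2\ell^{-1/2}(P/N)Z_\lambda$. With $\varsigma=\min_\lambda\|f_\lambda\|$, we have

$$
\varsigma\asymp a^2,\qquad \varsigma|I|^{1/2}\asymp a^2P/\sqrt N.
$$

The term indexed by $(i,i')$ has modulus at most $2a^2/\ell$. By cancellation, its double integral reduces to one over a rectangle of area at most $\xi_i\upsilon_{i'}=8^{i-i'}P/N$. Summing over pairs gives

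$$
\Big\|\Xi_\omega-\sum_\lambda\omega_\lambda f_\lambda\Big\|\le a^3P/\sqrt N,
$$

which is at most $\varsigma|I|^{1/2}/4$ for small $a$.

Changing $\omega_\lambda$ changes the integrand by at most $4a\ell^{-1/2}$, and only on box $\lambda$. By cancellation, the change has zero integral across that box in each variable. So $\Xi_\omega$ also changes only on the box, and by at most $4a^2\ell^{-1/2}P/N$. The change in $\|\cdot\|$ is therefore at most $4a^2\ell^{-1/2}P^{3/2}/N\lesssim a^2$. Lemma S.3 applies for small $a$. ∎

### S.5 Proof of Theorem 4.6

Let $F(\varepsilon)=(n\wedge\varepsilon^{-1/b})(M\wedge\varepsilon^{-1/\alpha})$. This is a minimum of four terms, and $nM\ge N/2$. Solving for each term separately shows that, for large $N$,

$$
N\tilde\rho_n^2=F(\tilde\rho_n)\log N.\tag{S.5}
$$

*Part (i).* Let $\varepsilon$ be either of the two stated rates. Take $j=\lceil b^{-1}\log_2(1/\varepsilon)\rceil$ and $k=\bar k\wedge\lceil\alpha^{-1}\log_2(1/\varepsilon)\rceil$. Both are $O(\log N)$. Let the first tree of $W^*$ be $T^{(j)}$, carrying in each leaf $Q_k'$ applied to the leaf average of $\Xi_0$. Let the other $K-1$ trees be single leaves with zero coefficients.

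By Section S.2, $d_n(W^*,\Xi_0)\lesssim\varepsilon$ and the coefficients are bounded. Moreover, $L_1\lesssim n\wedge\varepsilon^{-1/b}$ and $J\lesssim M\wedge\varepsilon^{-1/\alpha}$. Under (2), each split costs $O(J\log N+j+\log(pn))$ in negative log-probability, and each leaf costs $O(1)$. Combining this with (S.2) at $\tau_k^2=1/K$ gives

$$
\log\frac1{\pi(U)}\lesssim F(\varepsilon)\log N+(M\wedge\varepsilon^{-1/\alpha})(\log N)^{r_0}.
$$

For $\varepsilon=(\log N/N)^\kappa$, the right side is $O(\varepsilon^{-1/b-1/\alpha}\log N)=O(N\varepsilon^2)$. For $\varepsilon=\tilde\rho_n$, it is $O(N\varepsilon^2)$ by (S.5), because $(\log N)^{r_0-1}\lesssim n\wedge\varepsilon^{-1/b}$. The squared radius of $U$ is also $O(N\varepsilon^2)$. Lemmas S.1 and S.2 prove (i). Under the side condition they also give

$$
\sup_{\Xi_0\in\mathcal H(B)}\mathbb E_{\Xi_0}\Pi_n\big(\chi_h>C_3F(\tilde\rho_n)\log N\mid Y\big)\le Ce^{-N\tilde\rho_n^2}.\tag{S.6}
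$$

*Part (ii).* Let $\delta=c_0\tilde\rho_n$, where $c_0\in(0,1)$ will be chosen last. Put $w=2\vee\lceil n_1\delta^{1/\beta}\rceil$ and $w'=2\vee\lceil m\delta^{1/\alpha}\rceil$, and define

$$
u(x)=\prod_{l=1}^p\sin\frac{2\pi n_1x(l)}w,\qquad v(t)=\sin\frac{2\pi mt}{w'},\qquad \Xi_0(t;x)=a\delta\{u(x)+v(t)\}.
$$

Then $\Xi_0\in\mathcal H(B)$ for a small $a$ that does not depend on $c_0$. Over one period, the grid values of each sine are symmetric about zero and have mean square at least $1/2$.

First we bound the total number $L$ of leaves from below. There are $G=\lfloor n_1/w\rfloor^p\gtrsim n\wedge\delta^{-1/b}$ complete period cubes of $u$. If $L\le2^{-p-1}G$, at least half of them have no corner of any leaf in their interior. Given such a cube and any leaf, there is a coordinate in which the leaf includes all or none of the cube's grid values. Hence $u$ sums to zero over their intersection.

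For every $t$, the function $\Xi(t;\cdot)-a\delta v(t)$ is therefore orthogonal to $u$ on that cube. Since $Gw^p\ge2^{-p}n$, this gives $d_n^2(\Xi,\Xi_0)\ge2^{-2p-1}a^2\delta^2$.

Next we bound $J$ from below. There are $G'=\lfloor m/w'\rfloor$ complete periods of $v$. For each $x$, the spline $\Xi(x)-a\delta u(x)$ has at most $qJ$ interior knots and isolated zeros in total. If $qJ\le G'/2$, it does not change sign inside at least half of the periods. On each such period the sum of squared errors is at least $a^2\delta^2w'/4$. Since $G'w'\ge m/2$, this gives $d_n^2(\Xi,\Xi_0)\ge a^2\delta^2/16$.

Thus, for a small $c_1$, the inequality $d_n(\Xi,\Xi_0)\le c_1\delta$ forces $L\gtrsim G$ and $J\gtrsim1+G'$, and hence $LJ\gtrsim F(\delta)$. For large $n$ the forest then has $L-K\ge L/2$ splits, so (2) implies

$$
\chi_h\ge c_2F(\delta)\log N.
$$

Neither $c_1$ nor $c_2$ depends on $c_0$. Finally,

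$$
F(\delta)\ge\min\{nm,\ c_0^{-1/(\alpha\vee b)}F(\tilde\rho_n)\},
$$

and $nm/F(\tilde\rho_n)\to\infty$ by (S.5). For small $c_0$ and large $n$, the event $d_n(\Xi,\Xi_0)\le c_1c_0\tilde\rho_n$ is therefore contained in the event in (S.6). ∎

### S.6 Proofs of Theorem 4.8 and Corollary 4.9

*Theorem 4.8.* Section S.3 uses the posterior only through Lemma 4.2. That lemma covers S-MFBART and does not require $W^*\in\mathcal S$, so the upper bounds follow.

For the lower bounds, choose $c>0$ such that $g_0(t)=c(1+t+t^2)$ has $\|g_0\|_{C^\alpha}\le B/2$. Since $g_0,g_0',g_0''\ge c$, we have $g_0+\mathcal H(c)\subset\mathcal H(B)\cap\mathcal S$ in each of the three cases. Apply Theorem 4.4 after subtracting $g_0$ from the data. ∎

*Corollary 4.9.* A tree now has $D_k\asymp L_kJ_k$ coefficients, and its squared basis functions have a bounded sum at each design point. Section S.1 therefore changes only in its constants.

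In Section S.2, define $E_j\Xi_0$ on a leaf $A$ to be the Taylor polynomial of degree $\underline\beta$ at $x_A$. If $A'\supset A$ is the leaf at level $j-1$, Taylor's theorem in $C^\alpha$ gives

$$
\|\partial_x^\nu\Delta_j\Xi_0(x_A)\|_{C^\alpha}\lesssim r_{A'}^{\beta-|\nu|},\qquad|\nu|\le\underline\beta.
$$

The coefficients of $\Delta_j\Xi_0$ in the basis $\{(x-x_A)/r_A\}^\nu$ thus have $C^\alpha$ norm $O(r_{A'}^\beta)$, which is $O(2^{-jb})$ by (S.3). For $j=0$ they are bounded. When $r_A=0$, the omitted terms vanish at the design.

Hence Lemma 4.1(i) and (ii) continue to hold, and the case $\alpha\ne b$ of Section S.3 uses nothing else. The one-scale construction in Section S.4 still satisfies $\|\Xi_\omega\|_{\alpha,\beta}\lesssim a\rho_*L_*^bJ_*^\alpha$, because $\psi$ is smooth. The proof of Theorem 4.8 is unchanged. ∎
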